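# ON CONSISTENCY THRESHOLDS FOR A RECURSIVE FOURIER COEFFICIENT ESTIMATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The stochastic approximation estimator with gains $1/n$ of the first $N$ Fourier coefficients of a regression function $f\in L^2$ is studied for a uniform random design and i.i.d. centred errors of finite positive variance, independent of the design. For the trigonometric system and $N=N(n)\to\infty$ it is proved to be strongly consistent if $\limsup \ln N/\sqrt{\ln n}<\pi/2$. The order $\sqrt{\ln n}$ is optimal: if this upper limit exceeds an absolute constant, the error is not even bounded in probability. Mean-square consistency holds if and only if $\sqrt N e^{\pi\sqrt N}=o(n^2)$. For each $1<p<\infty$, if $f$ and the errors are $p$-integrable, the threshold for the $p$th moment is found with its exact constant. Error bounds are also given for arbitrary complete orthonormal systems of bounded functions.

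*2020 Mathematics Subject Classification:* 62G08, 62L20, 60B20.

*Key words and phrases:* Fourier coefficients, strong consistency, Lebesgue constant, products of random matrices.

## 1. Introduction

Suppose that we observe $y_i=f(x_i)+\eta_i$, $i=1,2,\ldots$, where $f\in L^2[a,b]$. The points $x_i$ are drawn independently from the uniform distribution $\mu$ on $[a,b]$. The errors $\eta_i$ are i.i.d., independent of the points, with mean zero and variance $0<\sigma^2<\infty$. We write $\|\cdot\|_p$ for the norm of $L^p(\mu)$ and $\|\cdot\|$ for the Euclidean norm.

Fix a complete orthonormal system $(e_k)$ of bounded functions in $L^2(\mu)$, and let $f=\sum c_ke_k$. For $N\ge2$ put
$$c^N=(c_1,\ldots,c_N)^T,\quad e^N=(e_1,\ldots,e_N)^T,\quad r_N=\sum_{k>N}c_ke_k,\quad p_N=\|r_N\|_2^2 .$$
A vector $v$ is identified with the function $v(x)=\langle v,e^N(x)\rangle$, which gives a meaning to $\|v\|_p$. Set
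$$M_N=\sup_x\|e^N(x)\|^2,\qquad \Lambda_N=\sup_x\int|\langle e^N(x),e^N(y)\rangle|\,d\mu(y).$$
Thus $M_N\ge N$, and $\Lambda_N$ is the Lebesgue constant. Since $\|v\|_\infty\le\sqrt{M_N}\|v\|$ and $\|v\|^2\le\|v\|_1\|v\|_\infty$, every norm $\|v\|_p$ is within a factor $\sqrt{M_N}$ of $\|v\|$.

Our subject is the estimator
$$\hat c(n,N)=\hat c(n-1,N)+\frac1n\bigl(y_n-\langle\hat c(n-1,N),e^N(x_n)\rangle\bigr)e^N(x_n),\qquad \hat c(0,N)=0, \tag{1.1}$$
and its error $\Delta_n=\hat c(n,N)-c^N$. When $N=N(n)$, all $n$ steps are performed with this value of $N$.

By the *trigonometric case* we mean $[a,b]=[0,2\pi]$, $N=2m+1$, and the system $1,\sqrt2\sin x,\sqrt2\cos x,\ldots$ Then $\langle e^N(x),e^N(y)\rangle=D(x-y)$ with $D(x)=\sin(Nx/2)/\sin(x/2)$, and (see [12, Ch. II])
$$M_N=N,\qquad \Lambda_N=\frac4{\pi^2}\ln N+O(1). \tag{1.2}$$

Popiński [10] proved that (1.1) is unbiased. He bounded $E\|\Delta_n\|^2$ by $(p_NM_N+N\sigma^2)/n$ plus a remainder containing the factor $n^{-2}\exp(\pi^2N^2M_N/6)$. In the trigonometric case this gives consistency for $N$ up to a constant times $(\ln n)^{1/3}$. Applied directly to (1.1), the later general bounds for stochastic approximation [1] and for random matrix products [6] contain factors $\exp(CM_N^2)$, so they too permit only a power of $\ln n$.

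We obtain the following thresholds in the trigonometric case.

| Mode of convergence | Threshold for $N$ | Theorem |
|---|---|---|
| mean square | $(4/\pi^2)\ln^2n$, with an exact criterion | 2.4 |
| $p$th mean, $p>1$, for $p$-integrable $f$ and errors | $(\lambda_p^{-1}\ln n)^{p/(p-1)}$, with explicit $\lambda_p$ | 2.4 |
| in mean, almost sure, in probability | $\ln N$ of order $\sqrt{\ln n}$ | 2.2, 3.5 |

The last line is the main result. It allows $N$ to grow faster than every power of $\ln n$, which by the second line no bound on a fixed moment of order $p>1$ can achieve. In this line the order of $\ln N$ is determined, but the best constant is not.

Second-moment recursions like the one used below are classical in adaptive filtering [4]. For constant gains it is known that almost sure and mean-square behaviour can differ [8], and that the admissible gain depends on the order of the moment [3]. A different recursion, with damped gains and averaging, attains minimax rates on Sobolev ellipsoids [11]. Our results concern (1.1) itself and do not improve those rates. The proof of inconsistency uses Herman's subharmonicity method [5] and the second-moment method for mixture densities from hypothesis testing [7].

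We shall use the notation
$$T_t(x)=I-\frac1te^N(x)e^N(x)^T,\quad \Pi_{s,n}=T_n(x_n)\cdots T_{s+1}(x_{s+1}),\quad \zeta_t=(\eta_t+r_N(x_t))e^N(x_t),$$
with $\Pi_{n,n}=I$. Then $E\zeta_t=0$ and $V_N:=E\|\zeta_t\|^2\le p_NM_N+N\sigma^2$. From (1.1) we get $\Delta_t=T_t(x_t)\Delta_{t-1}+\zeta_t/t$. Hence $(t\Delta_t)$ is a centred martingale for fixed $N$, and
$$\Delta_n=\Pi_{s,n}\Delta_s+\sum_{t=s+1}^n\frac1t\Pi_{t,n}\zeta_t,\qquad 0\le s\le n. \tag{1.3}$$
The term with index $t$ has mean zero given the later observations. These terms are therefore martingale differences in reversed time. The letter $C$ denotes constants, not always the same, which do not depend on $n$ or $N$.

## 2. Consistency of the estimator

We start from the identity
$$\|T_t(x)v\|^2=\|v\|^2-\Bigl(\frac2t-\frac{\|e^N(x)\|^2}{t^2}\Bigr)v(x)^2. \tag{2.1}$$
Write $M=M_N$. Taking expectations and iterating, we find for $1\le t\le n$ that
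$$E\|\Pi_{t,n}v\|^2\le\frac{t^2}{n^2}H_{t,n}\|v\|^2,\qquad H_{t,n}=\prod_{j=t}^{n-1}\Bigl(1+\frac{M-1}{j^2}\Bigr), \tag{2.2}$$
with equality in the trigonometric case. Also $E\Pi_{t,n}=(t/n)I$. Euler's product for $\sinh$ gives $H_{t,n}\le e^{\pi\sqrt M}$, while
$$H_{t,n}\le\exp\frac{M-1}{t-1}\le1+2\,\frac{M-1}{t-1}\le3\qquad\text{for }t\ge M. \tag{2.3}$$

**Theorem 2.1.** *Let $B^2=\|f\|_2^2+\sigma^2$. For every system as above and $n\ge M$,*
$$E\|\Delta_n\|^2\le\frac{V_N}n+\frac{2B^2M^2}{n^2}\bigl(e^{\pi\sqrt M}+\ln n\bigr), \tag{2.4}$$
$$E\Bigl\|\Delta_n-\frac1n\sum_{t=1}^n\zeta_t\Bigr\|\le\frac{CBM^{3/2}}n\bigl(e^{\Lambda_N(2+\ln M)}+\sqrt{\ln n}\bigr), \tag{2.5}$$
*where $C$ is absolute.*

**Proof.** The vector $\Delta_1=y_1e^N(x_1)-c^N$ is centred. So all terms of (1.3) with $s=1$ are orthogonal, and
$$n^2E\|\Delta_n\|^2\le H_{1,n}E\|\Delta_1\|^2+V_N\sum_{t=2}^nH_{t,n}. \tag{2.6}$$
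Now put $s=\lceil M\rceil\le2M$. Both $E\|\Delta_1\|^2$ and $V_N$ are at most $MB^2$, and $\sum_{t=s+1}^n(H_{t,n}-1)\le2M\ln n$ by (2.3). This proves (2.4).

For (2.5) we measure the first $s$ steps in $L^1$. We have
$$E\|T_t(x_t)v\|_1\le(1+\Lambda_N/t)\|v\|_1,\qquad E\|\zeta_t\|_1\le\Lambda_NB. \tag{2.7}$$
Thus $E\|\Delta_t\|_1+B$ grows at step $t$ by a factor of at most $1+\Lambda_N/t$, and its initial value is at most $2B$. Consequently,
$$E\|\Delta_s\|\le2B\sqrt M e^{\Lambda_N(2+\ln M)},\qquad E\|\Pi_{s,n}\Delta_s\|\le\sqrt3\,\frac sn E\|\Delta_s\| .$$
Moreover, $E\|\sum_{t\le s}\zeta_t\|\le2MB$, and by orthogonality
$$E\Bigl\|\sum_{t=s+1}^n\Bigl(\frac1t\Pi_{t,n}-\frac1nI\Bigr)\zeta_t\Bigr\|^2\le\frac{V_N}{n^2}\sum_{t=s+1}^n(H_{t,n}-1)\le\frac{2M^2B^2\ln n}{n^2}.$$
Inserting these bounds in (1.3) gives (2.5). ∎

From now on we consider the trigonometric case with $N=N(n)\to\infty$, and we put
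$$\alpha_n=\ln N(n)/\sqrt{\ln n}.$$

**Theorem 2.2.** *If $\limsup\alpha_n<\pi/2$, then for some $\delta>0$ we have $n^\delta\|\Delta_n\|\to0$ in mean and almost surely. If $\limsup\alpha_n<\pi/\sqrt8$, then the left side of (2.5) is $o(n^{-1/2})$.*

**Proof.** Fix $\alpha>\limsup\alpha_n$. By (1.2), the right side of (2.5) is at most $n^{4\alpha^2/\pi^2-1+o(1)}$, uniformly in $N\le\exp(\alpha\sqrt{\ln n})$. Taking $\alpha<\pi/\sqrt8$ proves the second assertion.

If $\alpha<\pi/2$, then, since $E\|n^{-1}\sum\zeta_t\|\le B\sqrt{N/n}$, there is $\delta>0$ such that $E\|\Delta_n\|\le n^{-3\delta}$ for large $n$ and all these $N$. For each such $N$, Doob's inequality for the martingale $(t\Delta_t)$ yields
$$P\Bigl(\max_{n/2<t\le n}\|\hat c(t,N)-c^N\|>n^{-2\delta}\Bigr)\le2n^{-\delta}.$$
These bounds are summable over $N\le\exp(\alpha\sqrt{\ln n})$ and $n=2,4,8,\ldots$ The Borel–Cantelli lemma completes the proof. ∎

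To treat higher moments, define for $1<p<\infty$
$$\kappa_p=\int_{-\infty}^\infty\Bigl|\frac{\sin\pi u}{\pi u}\Bigr|^pdu,\qquad \lambda_p=\frac{\pi\kappa_p^{1/p}}{p\sin(\pi/p)} .$$
In particular $\lambda_2=\pi/2$.

**Lemma 2.3.** *Fix $1<p<\infty$. As $N\to\infty$, uniformly in $v$ and $1\le s\le n$,*
$$(E\|\Pi_{s,n}v\|^p)^{1/p}\le\frac sn\exp\bigl((\lambda_p+o(1))N^{1-1/p}\bigr)\|v\| .$$
*For $s\ge N$ the exponential may be replaced by $CN$. For $s=1$ and $n\ge N/2$ the reverse inequality also holds, with another $o(1)$.*

**Proof.** Put $a_p=\|D\|_p^p\ge1$. The substitution $x=2\pi u/N$ and dominated convergence give $a_p\sim\kappa_pN^{p-1}$.

Fix $1<q<\min(p,2)$ and $0<\varepsilon<1$. Considering bounded and large $|z|$ separately, we see that for real $z$,
$$\bigl||1+z|^p-1-pz-|z|^p\bigr|\le\varepsilon|z|^p+C|z|^q,\qquad C=C(p,q,\varepsilon).$$
Apply the homogeneous form of this inequality to $v(y)-v(x)D(x-y)/t$ and integrate in $x$ and $y$. We use $\int v(x)D(x-y)\,d\mu(x)=v(y)$ and Hölder's inequality in the form
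$$\iint|v(y)|^{p-q}|v(x)|^q|D(x-y)|^q\,d\mu(x)d\mu(y)\le a_q\|v\|_p^p .$$
For $\|v\|_p=1$ the result is
$$\Bigl|E\|T_t(x_t)v\|_p^p-1+\frac pt-\frac{a_p}{t^p}\Bigr|\le\varepsilon\frac{a_p}{t^p}+C\frac{a_q}{t^q}.$$

Let $t\ge2$ and $g=(1-1/t)^{-p}E\|T_t(x_t)v\|_p^p$. By Jensen's inequality $g\ge1$. Since $(1-1/t)^p=1-p/t+O(t^{-2})$, it follows that
$$\frac{1+(1-\varepsilon)a_p(t-1)^{-p}}{1+Ca_qt^{-q}}\le g\le\bigl(1+(1+\varepsilon)a_p(t-1)^{-p}\bigr)(1+Ca_qt^{-q}).$$
These bounds do not depend on $v$, so they can be multiplied over $t$. Now
$$\sum_{j=1}^{n-1}\ln(1+zj^{-p})\le\int_0^\infty\ln(1+zu^{-p})\,du=\frac{\pi z^{1/p}}{\sin(\pi/p)},$$
with asymptotic equality when $z\to\infty$ and $n/z^{1/p}\to\infty$. The factors containing $a_q$ contribute $O(N^{1-1/q})=o(N^{1-1/p})$ to the logarithm. The products over $t>N$ are bounded. Passing from $\|\cdot\|_p$ to $\|\cdot\|$ costs a factor of at most $N$. As $\varepsilon$ is arbitrary, all three assertions follow. ∎

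**Theorem 2.4.** (i) *$E\|\Delta_n\|^2\to0$ if and only if $\sqrt Ne^{\pi\sqrt N}=o(n^2)$.*

(ii) *Let $1<p<\infty$, and assume in addition that $f\in L^p$ and $E|\eta_1|^p<\infty$. Then*
$$E\|\Delta_n\|^p\to\begin{cases}0&\text{if }\limsup\lambda_pN^{1-1/p}/\ln n<1,\\ \infty&\text{if }\liminf\lambda_pN^{1-1/p}/\ln n>1.\end{cases}$$

**Proof.** (i) Here (2.6) is an equality, namely
$$n^2E\|\Delta_n\|^2=(N-1)\|c^N\|^2H_{1,n}+N(p_N+\sigma^2)\sum_{t=1}^nH_{t,n}.$$
For $n<N$ this gives $E\|\Delta_n\|^2\ge\sigma^2$. For $n\ge N$, Euler's product and (2.3) give $H_{1,n}\asymp N^{-1/2}e^{\pi\sqrt N}$. Also $\sum_{t=2}^NH_{t,n}\le NH_{2,n}=H_{1,n}$. Hence
$$E\|\Delta_n\|^2\asymp N/n+\sqrt Ne^{\pi\sqrt N}/n^2,$$
which proves (i).

(ii) In the first case $N$ is at most a power of $\ln n$. Use (1.3) with $s=1$. The random variables $\|\Delta_1\|$ and $\|\zeta_t\|$ have $L^p$ norms at most $CN$. By Lemma 2.3, the terms with $t\le N$, including $\Pi_{1,n}\Delta_1$, have total $L^p$ norm at most
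$$CN^2n^{-1}\exp\bigl((\lambda_p+o(1))N^{1-1/p}\bigr)\to0 .$$
Each remaining term has norm at most $CN^2/n$. Burkholder's inequality [2] states that $E\|\sum Y_t\|^p\le C_pE(\sum\|Y_t\|^2)^{p/2}$ for martingale differences in a Hilbert space. It bounds the norm of the remaining sum by $CN^2n^{1/\min(p,2)-1}\to0$.

In the second case, the coefficient of $\eta_1$ in $\Delta_n$ is $\Pi_{1,n}e^N(x_1)$. Replacing $\eta_1$ by an independent copy $\eta_1'$ and subtracting, we get
$$2^pE\|\Delta_n\|^p\ge E|\eta_1-\eta_1'|^p\,E\|\Pi_{1,n}e^N(x_1)\|^p .$$
For $n\ge N/2$ apply the lower bound of Lemma 2.3. For $n<N/2$, (2.1) gives $\|\Pi_{1,n}e^N(x_1)\|\ge\sqrt N$. ∎

## 3. Inconsistency of the estimator

We remain in the trigonometric case and write $L=\ln N$. Inequality (2.7) allows the first $N$ steps to amplify an error by $\exp(CL^2)$. We shall show that amplification of this order occurs with probability bounded away from zero.

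To do so, we insert into the design chains of points with prescribed typical spacings. There will be so many admissible choices of spacings that the density of the modified design stays bounded in $L^2$. Subharmonicity then shows that the amplification along the chains is not cancelled by the other points. The first lemma supplies the spacings.

For $u\in\mathbb Z^{k-1}$ and a nonempty set $J=\{j_1<\cdots<j_r\}\subset\{1,\ldots,k\}$ put
$$u(J)=\sum_{i=1}^{r-1}\ \min_{j_i\le j<j_{i+1}}u_j .$$

**Lemma 3.1.** *Let $k\ge4$ be a power of $2$ and let $S\ge k^3$ be an integer. There is a set $\mathcal U\subset\mathbb Z^{k-1}$ with $|\mathcal U|\ge S^{-2}(S/128)^k$ such that every $u\in\mathcal U$ satisfies*

(a) *$\sum_ju_j=S$ and $S/2\le|u_j|\le S-S/k^3$ for all $j$;*

(b) *$u(J)\le S-S/k^3$ for every nonempty proper subset $J$.*

**Proof.** Take the complete binary tree with leaves $1,\ldots,k$ and put $\varepsilon_h=8^{-h}S$. Label the leaves by $0$ and the root by $S$. Label every other vertex, of height $h$, by an arbitrary integer in $[S-2\varepsilon_h,S-\varepsilon_h]$. The label of a parent then exceeds that of either child by at least $S/k^3$.

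Each internal vertex is the lowest common ancestor of exactly one pair $j,j+1$. Let $u_j$ be its label minus the labels of its two children. The sum of the $u_j$ over a subtree is the label of its root, so $u$ determines the labelling. Since $\sum h2^{-h}=2$, the number of labellings is at least
$$\prod_{1\le h<\log_2k}(\varepsilon_h/2)^{k2^{-h}}\ge(S/2)^{k-2}8^{-2k}\ge S^{-2}(S/128)^k .$$

At height $1$ we have $3S/4\le u_j\le7S/8$. At height $h\ge2$ we have
$$-S+\tfrac74\varepsilon_{h-1}\le u_j\le-S+4\varepsilon_{h-1}.$$
This proves (a), and shows that in each subtree the smallest $u_j$ belongs to its root.

We claim that if $J$ consists of leaves of a subtree with root label $w$, then $u(J)\le w$, and $u(J)\le w-S/k^3$ unless $J$ contains all its leaves. This is clear for a leaf. If $J$ lies below one child, use the claim for that child and the gap between the labels. Otherwise $J$ splits into nonempty parts $J',J''$ below the two children, and $u(J)=u(J')+u(J'')+u_j$, where $u_j$ belongs to the root of the subtree. The claim follows by induction, and it gives (b). ∎

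It is convenient to pass to complex exponentials. Let $\mathbf 1=(1,\ldots,1)^T$ and $U_x=\operatorname{diag}(e^{\mathrm i\nu x})_{|\nu|\le m}$. After a fixed unitary change of coordinates,
$$e^N(x)=U_x\mathbf 1,\qquad v(x)=\mathbf 1^TU_{-x}v,\qquad T_t(x)=I-t^{-1}U_x\mathbf 1\mathbf 1^TU_{-x}.$$
For $0<d\le\infty$, with the convention $0\cdot\infty=0$, put
$$\mathcal P_d(x)=\sum_{\nu\in\mathbb Z}e^{-d|\nu|+\mathrm i\nu x},\qquad R_d^\pm=\operatorname{diag}(e^{-d(m\pm\nu)})_{|\nu|\le m}.$$
The Poisson kernel $\mathcal P_d$ is an even probability density with respect to $\mu$. It satisfies $\mathcal P_d*\mathcal P_{d'}=\mathcal P_{d+d'}$, $\mathcal P_d\le1+2/d$ and $\mathcal P_\infty=1$.

If $\theta$ has density $\mathcal P_d$, then for all $g,h\in\mathbb C^N$ and either sign,
$$E\ln|g^TU_{-\theta}h|\ge\ln|g^TR_d^\pm h| . \tag{3.1}$$
Indeed, $\ln|\sum g_\nu h_\nu z^{m\pm\nu}|$ is subharmonic. The right side is its value at $z=e^{-d}$, and the left side is the Poisson integral of its boundary values at that point.

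**Lemma 3.2.** *Fix $A\ge1$ and let $N$ be large. Suppose that*
$$N^{1/8}\le t\le N^{1/4},\qquad \tfrac12\ln t\le|\ln(td)|\le\ln t,$$
*and let $\tau\ge t$ and $0\le r\le2At/L$ be integers. Let $X_i=T_{\tau+i}(z_i)$ with $z_1,\ldots,z_r$ independent and uniform, and let $w=d/(3r+3)$. Put*
$$G=\mathbf 1^TR_{d/3}R_wX_rR_w\cdots X_1R_wR_{d/3}\mathbf 1, \tag{3.2}$$
*where all matrices $R$ carry the same sign. Then $P(|G|<1/(2d))\le Ct^{-1/4}$, with $C$ depending only on $A$.*

**Proof.** Note that $t^{-2}\le d\le1$. Let $K_\delta(x)=\mathbf 1^TR_\delta U_x\mathbf 1$, so that $|K_\delta(x)|=|\sum_{j=0}^{N-1}e^{-\delta j+\mathrm ijx}|$. For $0<\delta\le1$ and $|x|\le\pi$,
$$|K_\delta(x)|\le\min(2/\delta,\,2\pi/|x|),\qquad \|K_\delta\|_1\le\Lambda_N .$$
The first bound comes from summing the geometric series. The second holds because convolution with $\mathcal P_\delta$ does not increase the $L^1$ norm. Also $K_d(0)\ge(1-e^{-Nd})/d$, where $Nd\ge\sqrt N$.

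*Case 1: $d\le t^{-3/2}$.* Represent the $z_i$ in $[-\pi,\pi]$ and put $\rho=t^{-5/4}$. The event $\mathcal E$ that all $|z_i|>\rho$ has probability at least $1-t^{-1/4}$. Expanding the $X_i$, we write $G-K_d(0)$ as a sum over nonempty sets $i_1<\cdots<i_j$ of terms of modulus at most
$$t^{-j}\,|K_{\delta_j}(z_{i_j})K_{\delta_{j-1}}(z_{i_{j-1}}-z_{i_j})\cdots K_{\delta_1}(z_{i_1}-z_{i_2})K_{\delta_0}(-z_{i_1})|,$$
with all $\delta_l\in(0,d]$. On $\mathcal E$ the two outer factors are bounded by the function $\phi(z)=2\pi|z|^{-1}1_{\{|z|>\rho\}}$, and $\|\phi\|_2^2\le C/\rho$. Young's convolution inequality gives
$$E\bigl(|G-K_d(0)|1_{\mathcal E}\bigr)\le\frac C\rho\sum_{j\ge1}\binom rj t^{-j}\Lambda_N^{j-1}\le\frac C\rho e^{r\Lambda_N/t}\le\frac C\rho .$$
Since $d/\rho\le t^{-1/4}$, Markov's inequality proves the assertion.

*Case 2: $d\ge t^{-1/2}$.* Put $v_1=R_{d/3+w}\mathbf 1$, $v_{i+1}=R_wX_iv_i$ and $b_i=E\|v_i\|^2$. For a fixed vector $v$, each coordinate satisfies
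$$E|(X_iv)_\nu|^2=\Bigl(1-\frac2{\tau+i}\Bigr)|v_\nu|^2+\frac{\|v\|^2}{(\tau+i)^2}\le|v_\nu|^2+\frac{\|v\|^2}{t^2}.$$
Iterating and summing over $\nu$, we obtain
$$b_i\le\|v_1\|^2+\frac1{t^2}\sum_{j<i}K_{2w(i-j)}(0)\,b_j\le\frac3d+\frac1{t^2w}\sum_{j<i}\frac{b_j}{i-j}.$$
For large $N$ we have $r+1\le t$ and $(1+\ln t)/(t^2w)\le3(1+\ln t)/(td)\le1/2$. By induction $b_i\le6/d$.

The $i$th increment of the martingale $E(G\mid z_1,\ldots,z_i)$ is obtained by conditionally centring $K_\delta(z_i)v_i(z_i)$, for some $\delta\in[d/3,d]$, and multiplying by a number of modulus at most $1/t$. Therefore
$$E|G-EG|^2\le rt^{-2}(6/d)^3\le216/(td^3).$$
Since $EG\ge(1-r/t)K_d(0)\ge3/(4d)$, Chebyshev's inequality bounds the probability in question by $C/(td)\le Ct^{-1/2}$. ∎

**Lemma 3.3.** *There is an absolute constant $\gamma\in(0,1)$ with the following property. Let $0<\beta\le1/16$ and $N\ge N_0(\beta)$. If $s\ge N^{1/8}$ is an integer and $s'=\lfloor sN^\beta\rfloor\le N^{1/4}$, then*
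$$P\bigl(\|\Pi_{s,s'}e^N(x_s)\|\ge\exp(\gamma\beta L^2)\bigr)\ge\gamma .$$

**Proof.** We estimate $F=\mathbf 1^TU_{-x_{s'+1}}\Pi_{s,s'}U_{x_s}\mathbf 1$, which satisfies $|F|\le\sqrt N\|\Pi_{s,s'}e^N(x_s)\|$. Put $A=20480e^9$, and let $k$ be the power of $2$ in $[\ln L,2\ln L)$.

*Step 1: a modified design.* The *window at $t$* consists of the $k\ell$ indices following $t$, divided into $k$ consecutive blocks of length $\ell=\lceil At/L\rceil$. Take the window at $t=s$, then the window at $t+k\ell$, and so on, as long as they lie in $(s,s']$. Since $k\ell/t\sim Ak/L\to0$ uniformly, the number $W$ of windows satisfies
$$kW\sim\beta L^2/A. \tag{3.3}$$

Make the following choices independently in each window. Mark one uniformly chosen index in each block. Choose $u$ uniformly from the set $\mathcal U$ of Lemma 3.1 with $S=\lceil\ln t\rceil+3k$, and put $d_j=e^{-u_j}/t$. For large $N$,
$$L/8\le S\le L,\qquad te^{3k}\le e^S\le te^{3k+1},\qquad \tfrac12\ln t\le|\ln(td_j)|\le\ln t. \tag{3.4}$$

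Mark also $s$ and $s'+1$, and call a pair of consecutive marked indices a *link*. The $j$th link inside a window has *width* $d_j$. All other links have width $\infty$. For a link $(\tau,\tau+r+1)$ of width $d$, give each of the indices $\tau+1,\ldots,\tau+r+1$ the weight $d/(3r+3)$. Then add $d/3$ to the first weight and $d/3$ to the last. The resulting weights $w_i$ sum to $d$ over the link.

Given these choices, take independent variables $\Theta_s,\theta_i,z_i$ as follows. The variable $\Theta_s$ is uniform and $\theta_i$ has density $\mathcal P_{w_i}$. The variable $z_i$ is $0$ for marked $i$ and uniform otherwise. Put
$$\Theta_i=\Theta_{i-1}+\theta_i,\qquad x_i=\Theta_i+z_i\pmod{2\pi}.$$
Denote the probability in this experiment by $Q$. The symbols $P$ and $E$ still refer to the uniform design.

*Step 2: the density of the modified design.* Given the marks and widths, the unmarked points are independent, uniform and independent of the marked ones. The differences across links are independent, with densities $\mathcal P_d$. Hence the $Q$-density $\mathcal L$ of $(x_s,\ldots,x_{s'+1})$ with respect to $P$ is the product over the windows of
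$$\mathcal L_t=\ell^{-k}\sum_{\tau_1,\ldots,\tau_k}q(x_{\tau_1},\ldots,x_{\tau_k}),\qquad q(\xi_1,\ldots,\xi_k)=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}\prod_{j=1}^{k-1}\mathcal P_{d_j}(\xi_{j+1}-\xi_j),$$
where $\tau_j$ runs over the $j$th block.

Let $q_J$ be the marginal density of the coordinates in $J$. Two independent choices of marks agree exactly in the blocks from $J$ with probability at most $\ell^{-|J|}$. Thus
$$E\mathcal L_t^2\le1+\sum_{J\ne\emptyset}\ell^{-|J|}\|q_J\|_2^2 .$$

For a proper subset $J$, the convolution rule, the inequality $d_j\le1$ and Lemma 3.1(b) give
$$\|q_J\|_2^2\le\|q_J\|_\infty\le\max_{u\in\mathcal U}(3t)^{|J|-1}e^{u(J)}\le(3t)^{|J|-1}e^{S-S/k^3}.$$
As $t/\ell\le L$, the proper subsets contribute at most $(6L)^k\exp(3k+1-S/k^3)$. This is at most $L^{-4}$ for large $N$, since $S/k^3\ge L/(64\ln^3L)$.

For the full set, $\|q\|_2^2=|\mathcal U|^{-2}\sum_{u,u'}\prod_j\mathcal P_{d_j+d_j'}(0)$, and
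$$\mathcal P_{d_j+d'_j}(0)\le4t\,e^{(u_j+u_j')/2}e^{-|u_j-u_j'|/2}.$$
Since $\sum u_j=\sum u_j'=S$ and $\sum_{i\in\mathbb Z}e^{-|i|/2}\le5$, we obtain from (3.4)
$$\ell^{-k}\|q\|_2^2\le\frac{(20t)^{k-1}e^S}{\ell^k|\mathcal U|}\le eL^2\Bigl(\frac{20480e^3}A\Bigr)^k\le eL^{-4}.$$
Distinct windows are independent under $P$, and $W\le L^2$. Consequently,
$$E\mathcal L^2\le(1+4L^{-4})^{L^2}\le2. \tag{3.5}$$

*Step 3: growth under $Q$.* From $T_i(x_i)=U_{\Theta_i}T_i(z_i)U_{-\Theta_i}$ we get
$$F=\mathbf 1^TU_{-\theta_{s'+1}}T_{s'}(z_{s'})U_{-\theta_{s'}}\cdots T_{s+1}(z_{s+1})U_{-\theta_{s+1}}\mathbf 1 .$$
Give successive links alternating signs. Let $\widetilde F$ be obtained by replacing each $U_{-\theta_i}$ with $R_{w_i}^\pm$, using the sign of the link that defines $w_i$. Let $\mathcal G$ be the $\sigma$-field generated by the marks, the widths and the $z_i$. Applying (3.1) to one $\theta_i$ after another yields
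$$E_Q(\ln|F|\mid\mathcal G)\ge\ln|\widetilde F|. \tag{3.6}$$

In $\widetilde F$ expand $T_\tau(0)=I-\tau^{-1}\mathbf 1\mathbf 1^T$ at every marked $\tau\in(s,s']$. A term in which $I$ is chosen at least once contains a factor $R_w^+R_{w'}^-$ with $w,w'\ge N^{-1/2}/3$. The norm of this factor is at most $e^{-2m\min(w,w')}\le e^{-\sqrt N/4}$. The other matrices $R$ have norm at most $1$, and the remaining matrices have norm at most $N$. As $s'\le N^{1/4}$, all such terms together have modulus at most
$$N(2N)^{s'}e^{-\sqrt N/4}\le1 .$$

The only other term is $\prod_\tau(-1/\tau)\prod_{\text{links}}G$, where each $G$ has the form (3.2). For an infinite link the matrices $R$ are projections onto one coordinate, so $G=\prod(1-1/i)$ over the interior indices of the link. The infinite links therefore contribute a factor of at least $s/s'\ge1/N$.

Let $\Omega\in\mathcal G$ be the event that $|G|\ge1/(2d)$ for all links of finite width $d$. By (3.4) and Lemma 3.2, applied conditionally on the marks and widths,
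$$Q(\Omega)\ge1-CL^2N^{-1/32}\ge1/2 .$$
On $\Omega$ the window at $t$ contributes a factor of modulus at least
$$(2t)^{-k}\prod_{j=1}^{k-1}(2d_j)^{-1}\ge4^{-k}e^S/t\ge e^k .$$
Hence $|\widetilde F|\ge e^{kW}/N-1$ on $\Omega$. Putting $Y=\ln^+|F|$, we deduce from (3.3) and (3.6) that for large $N$,
$$E_QY\ge\beta L^2/(4A). \tag{3.7}$$

*Step 4: return to the uniform design.* By (3.5), (3.7) and the Cauchy–Schwarz inequality,
$$EY^2\ge(\beta L^2)^2/(32A^2).$$
On the other hand, (2.7) and (1.2) give $E|F|\le\Lambda_N(s'/s)^{\Lambda_N}\le e^{\beta L^2}$. Thus $P(Y>\beta L^2+y)\le e^{-y}$ for $y>0$, and $EY^4\le2(\beta L^2)^4$ for large $N$. The Paley–Zygmund inequality now yields
$$P\Bigl(Y\ge\frac{\beta L^2}{8A}\Bigr)\ge P\bigl(Y^2\ge\tfrac12EY^2\bigr)\ge\frac{(EY^2)^2}{4EY^4}\ge2^{-13}A^{-4}.$$
The lemma follows with $\gamma=2^{-13}A^{-4}$. ∎

The last lemma shows that later steps are unlikely to reduce an error by more than a power of $n$.

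**Lemma 3.4.** *For $v\in\mathbb R^N\setminus\{0\}$, $0\le s\le n$, $n\ge2$ and $y>0$,*
$$P(\|\Pi_{s,n}v\|<n^{-y}\|v\|)\le C_1/y,$$
*where $C_1$ is absolute.*

**Proof.** Let $\|v\|=1$ and $\xi(x)=v(x)^2/N$. Then $0\le\xi\le1$ and $\int\xi\,d\mu=1/N$.

Suppose that $\xi(x),\xi(x')\ge1-\varepsilon$, where $\varepsilon<1/4$. The Gram matrix of $e^N(x),e^N(x')$ has largest eigenvalue $N+|D(x-x')|$, so $|D(x-x')|\ge(1-2\varepsilon)N$. For $2\pi/N\le|z|\le\pi$ we have $|D(z)|\le N/2$. For $|z|\le2\pi/N$ we have
$$N-|D(z)|=\sum_{|\nu|\le m}(1-\cos\nu z)\ge N^3z^2/C .$$
Thus $x$ and $x'$ are within $C\sqrt\varepsilon/N$ of each other on the circle, and $\mu(\xi\ge1-\varepsilon)\le C\sqrt\varepsilon/N$. Together with $\int\xi\,d\mu=1/N$ this gives $-\int\ln(1-\xi)\,d\mu\le C/N$.

By (2.1), $\|T_t(x)v\|^2=1-\chi\xi(x)$ with $\chi=1-(1-N/t)^2\le\min(1,2N/t)$. If $\chi\le0$, the norm does not decrease. Otherwise $-\ln(1-\chi\xi)\le-\chi\ln(1-\xi)$ by convexity. In both cases
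$$E\ln^+\bigl(1/\|T_t(x_t)v\|\bigr)\le C/t .$$
Apply this conditionally at each step, sum over $t\le n$, and use Markov's inequality. ∎

**Theorem 3.5.** *There is an absolute constant $C_0$ such that in the trigonometric case, for every $f\in L^2$ and every centred error distribution with $0<\sigma^2<\infty$:*

(i) *if $\limsup\alpha_n>C_0$, then $\|\Delta_n\|$ is not bounded in probability;*

(ii) *if $\alpha_n\to\infty$, then $\|\Delta_n\|\to\infty$ in probability.*

**Proof.** Given the design, $\Delta_n$ is a fixed vector plus $\sum_{s\le n}\eta_sv_s$, where $v_s=s^{-1}\Pi_{s,n}e^N(x_s)$. Fix an integer $J\ge1$, and let $Z$ be the number of $s\le n$ with $\|v_s\|\ge\sqrt n/J$. Put $\beta=1/(16J)$ and $y=2C_1J^2/\gamma$. We claim that if $n$ is large and $\gamma\beta\alpha_n^2\ge y+3$, then
$$P(Z\ge1)\ge\gamma/2,\qquad P(Z\ge\gamma J/2)\ge1-C/J, \tag{3.8}$$
with $C$ absolute.

If $N\ge2n$, then (2.1) gives $\|v_s\|\ge\sqrt N/s$, so $Z\ge J$.

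Let $N<2n$. For $j=1,\ldots,J$ put $s_j=\lceil N^{1/8+2(j-1)\beta}\rceil$ and $s_j'=\lfloor s_jN^\beta\rfloor$. For large $N$ the intervals $[s_j,s_j']$ are disjoint and lie in $[N^{1/8},N^{1/4}]\subset[1,n]$. The corresponding events of Lemma 3.3 are independent, and each has probability at least $\gamma$.

Apply Lemma 3.4 conditionally at each time $s_j'$. Outside an event of probability $JC_1/y=\gamma/(2J)$, every $j$ whose event occurs satisfies
$$\|v_{s_j}\|\ge\exp(\gamma\beta L^2-L-y\ln n)\ge n .$$
This proves the first inequality in (3.8). The second follows from Chebyshev's inequality for the number of events that occur.

Since $\eta_1$ is not constant, there is $\varepsilon>0$ such that $P(|\eta_1-z|\le\varepsilon)\le1-\varepsilon$ for all $z$. Take $J=1$, and let $C_0=((y+3)/(\gamma\beta))^{1/2}$ for this $J$. On the event $Z\ge1$, project $\Delta_n$ onto the direction of a vector $v_s$ with $\|v_s\|\ge\sqrt n$, and condition on everything except $\eta_s$. We get
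$$P(\|\Delta_n\|>\varepsilon\sqrt n)\ge\varepsilon\gamma/2$$
for all large $n$ with $\alpha_n\ge C_0$. This proves (i).

For (ii) take any $J$, and condition on a design with $Z\ge r:=\lceil\gamma J/2\rceil$. Select $r$ of the vectors counted by $Z$. There is a unit vector $g$ with $|\langle g,v_s\rangle|\ge\delta_J\sqrt n$ for all of them, where $\delta_J>0$ depends only on $J$. Indeed, for small $\delta_J$ a random unit vector in their span has this property with positive probability.

We use the Kolmogorov–Rogozin inequality [9, Ch. III]. If each of $r$ independent variables falls in any interval of a given length with probability at most $1-\varepsilon$, then their sum falls in any such interval with probability at most $C/\sqrt{r\varepsilon}$, with $C$ absolute. Applying it to the selected variables $\eta_s\langle g,v_s\rangle$, and using (3.8), we obtain
$$\limsup_{n\to\infty}P\bigl(\|\Delta_n\|\le\varepsilon\delta_J\sqrt n\bigr)\le\frac CJ+\frac C{\sqrt{\varepsilon J}} .$$
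As $J$ is arbitrary, (ii) follows. ∎

## 4. Conclusions

In the trigonometric case, consider the estimator $\hat f_N(x)=\langle\hat c(n,N),e^N(x)\rangle$ of the regression function, with $N=N(n)\to\infty$. We have
$$\|\hat f_N-f\|_2^2=\|\Delta_n\|^2+p_N,\qquad \Bigl\|\hat f_N-\sum_{k\le N}c_ke_k\Bigr\|_\infty\le\sqrt N\|\Delta_n\| .$$

By Theorem 2.4 the integrated mean-square error tends to zero exactly when $\sqrt Ne^{\pi\sqrt N}=o(n^2)$. This criterion replaces the sufficient condition $\limsup N/(\ln n)^{1/3}<(12/\pi^2)^{1/3}$ of [10].

The estimator remains consistent far beyond that range. If
$$\limsup_{n\to\infty}\ln N(n)/\sqrt{\ln n}<\pi/2,$$
then Theorem 2.2 gives $\|\hat f_N-f\|_2\to0$ in mean and almost surely. With probability one we also have $\hat f_N(x)\to f(x)$ at all points where the Fourier series of $f$ converges to $f(x)$. The convergence is uniform on every set on which the series converges uniformly to $f$. For example, if $N\sim\ln^3n$, then the integrated squared error tends to zero almost surely, although its expectation tends to infinity.

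The comparison made in [10] with the sample mean $n^{-1}\sum y_ie^N(x_i)$ also extends to growing $N$, at the level of leading terms. The sample mean has mean-square error
$$\bigl(N(p_N+\sigma^2)+(N-1)\|c^N\|^2\bigr)/n .$$
If $\limsup\alpha_n<\pi/\sqrt8$, then, up to a remainder which is $o(n^{-1/2})$ in mean, $\Delta_n$ is an average of independent centred vectors, and this average has mean square $N(p_N+\sigma^2)/n$.

Finally, Theorem 3.5 shows that $\sqrt{\ln n}$ cannot be replaced by a function of larger order, for any $f$. In particular, if $N\ge n^\varepsilon$ for a fixed $\varepsilon>0$, then $\|\hat f_N-f\|_2\to\infty$ in probability. The behaviour of the estimator when $\alpha_n$ tends to a limit in $[\pi/2,C_0]$ is left open.
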